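\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Counting Proof of the Convergence Guarantee\\ for Stochastic Frank-Wolfe Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Frank-Wolfe (FW) iteration for the Lasso becomes much cheaper when it inspects only $\kappa$ random features out of $p$. Frandi, \~Nanculef, Lodi, Sartori and Suykens stated that the expected error after $k$ such iterations is at most $4\tilde C_f/(k+2)$. Kerdreux, Pedregosa and d'Aspremont later gave a valid proof of this rate, by induction on a recurrence for the expected error.

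In this paper, we obtain the result by counting. In every run, the reciprocal of the error grows by at least a fixed amount whenever the sample contains the true FW vertex, and the number of such iterations is binomial. The argument takes a few lines, and also gives a sharper expectation bound and an exponential probability bound. Our constant $\tilde C_f$ is explicit and optimal up to an absolute factor. It cannot be replaced by the curvature constant $C_f$, as was done in the appendix of the original paper: we show that this version of the bound is false.
\end{abstract}

\section{Introduction}

Sparse regression problems in Machine Learning can involve millions of candidate features, so that even one evaluation of the full gradient is expensive. For the \emph{Lasso} \cite{tibshirani}, Frandi \textit{et al.} \cite{frandi} proposed a Frank-Wolfe (FW) method which examines a random set of $\kappa$ features out of $p$ at each iteration. Their main theorem \cite[Proposition 2]{frandi} states that its iterates satisfy
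\begin{equation}\label{claim}
\E[f(\alpha^{(k)})]-f(\alpha^*)\le \frac{4\tilde C_f}{k+2}\,,\qquad k\ge1,
\end{equation}
where $\alpha^*$ is an optimal solution. The constant $\tilde C_f$ is not defined in that paper. Its appendix starts the algorithm at a vertex of least objective value, and argues for (\ref{claim}) with the ordinary curvature constant $C_f$. With that constant the bound is false, so a proof of (\ref{claim}) must also supply a correct value of $\tilde C_f$.

Our contributions are the following:
\begin{itemize}
\item We give a short, self-contained proof of (\ref{claim}) for every convex objective of finite curvature, every sampling size and every starting point, with
\[
\tilde C_f=\frac p\kappa\,\max\bigl\{C_f,\ f(\alpha^{(0)})-f(\alpha^*)\bigr\}.
\]
For the starting point just mentioned, this is $(p/\kappa)C_f$. The proof needs no recurrence for expected values and no auxiliary stepsize sequence.
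\item From the same argument we deduce a slightly stronger form of the bound of Kerdreux \textit{et al.} \cite{kerdreux}, and a probability bound of the kind asked for in the conclusions of \cite{frandi}.
\item We show on explicit Lasso problems that this value of $\tilde C_f$ can be improved at most by an absolute factor.
\end{itemize}

\subsubsection*{Structure of the Paper}
Section~\ref{sec:lasso} recalls the problem and the earlier analyses, and Section~\ref{sec:fw} the classical estimate for one FW step. The main result is stated and proved in Section~\ref{sec:random}. Section~\ref{sec:examples} presents the examples, which are verified in the Appendix and play no role in the convergence proof. Section~\ref{sec:end} concludes.

\section{The Lasso Problem}\label{sec:lasso}

\subsection{Formulation}
Given a design matrix $X\in\R^{m\times p}$, responses $y\in\R^m$ and a radius $\delta>0$, the Lasso is the problem
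\begin{equation}\label{lasso}
\min_\alpha\ f(\alpha)=\tfrac12\|X\alpha-y\|_2^2\quad\mbox{s.t.}\quad\|\alpha\|_1\le\delta .
\end{equation}
Its feasible set is the convex hull of the $2p$ vertices $\pm\delta\be_i$, where $\be_1,\dots,\be_p$ are the coordinate vectors.

\subsection{Related Work}\label{sec:related}
The analysis in \cite{frandi} treats the sampled coordinates as an unbiased estimate of the gradient. However, the search direction is computed from the same sample, so this estimate cannot be replaced by its mean in the inner product of the two.

The closest work to ours is that of Kerdreux, Pedregosa and d'Aspremont \cite{kerdreux}. They pointed out that the proof in \cite{frandi} is flawed, and gave the simplest valid proof that we know of. Writing $\eta$ for the sampling ratio and $h_k=f(\alpha^{(k)})-f(\alpha^*)$, their Theorem~2.1 reads, in our normalization of the curvature,
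\begin{equation}\label{kpa}
\E[h_k]\le\frac{4C_f+2h_0}{\eta k+2}\,.
\end{equation}
We take from them the idea of claiming progress only when the sample contains the exact FW vertex. Other randomized oracles have been analyzed for product domains \cite{bcfw} and, recently, for strongly convex sets \cite{poirion}. Neither setting includes the $\ell_1$-ball.

The other tools we combine are also known. Summing the increments of the reciprocal error is a classical device, used for deterministic FW by Bach \cite{bach}, among others; reciprocals also appear in the last step of \cite{frandi}. Counting the iterations at which a random direction or model is good is the approach of Gratton \textit{et al.} \cite{gratton} and of Cartis and Scheinberg \cite{cartis} in unconstrained optimization. Lemma~\ref{coins} is a standard type of estimate for negative moments (see \cite{chao}), and we prove it by the leave-one-out step familiar from Poisson approximation \cite{chen}.

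\section{Frank-Wolfe Optimization}\label{sec:fw}

\subsection{The Standard Frank-Wolfe Algorithm}
Let $f:\R^p\to\R$ be convex and differentiable, and let $\Sigma=\conv\cV$, where $\cV\subset\R^p$ is nonempty and compact. We call the points of $\cV$ \emph{vertices}. To minimize $f$ over $\Sigma$, the FW method \cite{fw} starts from a given $\alpha^{(0)}\in\Sigma$ and repeats the steps
\begin{align}
u^{(k)}&\in\argmin_{u\in\Sigma}\ u^T\nabla f(\alpha^{(k)}),\label{lmo}\\
\alpha^{(k+1)}&\in\argmin_{\alpha\in[\alpha^{(k)},\,u^{(k)}]}f(\alpha).\label{search}
\end{align}
The linear subproblem (\ref{lmo}) always has a solution in $\cV$. We fix a minimizer $\alpha^*$ of $f$ on $\Sigma$, and write $h(\alpha)=f(\alpha)-f(\alpha^*)$ and $h_k=h(\alpha^{(k)})$.

\subsection{Theoretical Properties}
The \emph{curvature constant} $C_f$, assumed finite, is the least number such that
\begin{equation}\label{curv}
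f(\alpha+\lambda(u-\alpha))\le f(\alpha)+\lambda(u-\alpha)^T\nabla f(\alpha)+\lambda^2C_f
\end{equation}
for all $\alpha,u\in\Sigma$ and $\lambda\in[0,1]$. This is the constant of \cite{frandi}, and half of that in \cite{jaggi,kerdreux}. Like the earlier analyses, we start from the usual estimate for an exact step \cite{jaggi}.

\begin{proposition}[One step]\label{step}
If $\alpha\in\Sigma$ and $u$ minimizes $u^T\nabla f(\alpha)$ over $\Sigma$, then
\[
h(\alpha+\lambda(u-\alpha))\le(1-\lambda)h(\alpha)+\lambda^2C_f\qquad\mbox{for all }\lambda\in[0,1].
\]
\end{proposition}
\begin{proof}
By the choice of $u$ and by convexity, $(u-\alpha)^T\nabla f(\alpha)\le(\alpha^*-\alpha)^T\nabla f(\alpha)\le-h(\alpha)$. Insert this in (\ref{curv}).
\end{proof}

\section{Randomized Frank-Wolfe for Lasso Problems}\label{sec:random}

\subsection{Randomized Frank-Wolfe Iterations}
On the $\ell_1$-ball, the method of \cite{frandi} draws at each iteration a fresh uniform $\kappa$-subset $\cS^{(k)}$ of $\{1,\dots,p\}$. It keeps the line search (\ref{search}), and replaces (\ref{lmo}) by
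\begin{equation}\label{rule}
u^{(k)}=-\delta\,\sign\bigl(\nabla f(\alpha^{(k)})_i\bigr)\,\be_i,\qquad i\in\argmax_{j\in\cS^{(k)}}\bigl|\nabla f(\alpha^{(k)})_j\bigr|.
\end{equation}

It costs nothing to treat a general $\Sigma$. Let $\cV^{(0)},\cV^{(1)},\dots$ be independent random nonempty compact subsets of $\cV$, each containing any given vertex with probability $\eta\in(0,1]$. The \emph{randomized FW method} takes
\begin{equation}\label{general}
u^{(k)}\in\argmin_{u\in\conv\cV^{(k)}}u^T\nabla f(\alpha^{(k)})
\end{equation}
and then applies (\ref{search}). All choices are assumed measurable. Rule (\ref{rule}) is the case $\cV^{(k)}=\{\pm\delta\be_i:i\in\cS^{(k)}\}$, for which $\eta=\kappa/p$.

\subsection{Convergence Analysis}\label{sec:analysis}
We use one elementary fact about coin tosses.

\begin{lemma}\label{coins}
Let $N=\sum_jB_j$ be a finite sum of independent $\{0,1\}$-valued random variables, and let $a>0$. Then
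\[
\E\Bigl[\frac1{N+a+1}\Bigr]\le\frac1{\E[N]+a}\,.
\]
\end{lemma}
\begin{proof}
We have $B_j/(N+a)=B_j/(N-B_j+a+1)$, and $B_j$ is independent of $N-B_j$. Hence
\begin{align*}
1=\E\Bigl[\frac{a+\sum_jB_j}{N+a}\Bigr]
&=\E\Bigl[\frac a{N+a}\Bigr]+\sum_j\E[B_j]\;\E\Bigl[\frac1{N-B_j+a+1}\Bigr]\\
&\ge(a+\E[N])\;\E\Bigl[\frac1{N+a+1}\Bigr].\qedhere
\end{align*}
\end{proof}

\begin{proposition}[Main result]\label{main}
Let $M=\max\{C_f,h_0\}$ and $\tilde C_f=M/\eta$. For every $k\ge0$, the iterates of the randomized FW method satisfy
\[
\E[f(\alpha^{(k)})]-f(\alpha^*)\le\frac{4M}{\eta k+3}\le\frac{4\tilde C_f}{k+3}\,,
\]
where the expectation is over all the samples. In particular, (\ref{claim}) holds.
\end{proposition}
\begin{proof}
Before sample $j$ is drawn, mark one vertex which solves the full subproblem (\ref{lmo}) at $\alpha^{(j)}$. Call iteration $j$ a \emph{hit} if the marked vertex is sampled. This has probability $\eta$ whatever happened before, so the number $N_k$ of hits among iterations $0,\dots,k-1$ is a sum of $k$ independent Bernoulli variables of mean $\eta$. We claim that, in every run,
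\begin{equation}\label{count}
h_k\le\frac{4M}{N_k+4}\,.
\end{equation}
We may assume $h_k>0$, and then $0<h_k\le\dots\le h_0\le M$ by the line search. At a hit $j<k$, the point $u^{(j)}$ solves the full subproblem, so the line search and Proposition~\ref{step} with $\lambda=h_j/(2M)$ give
\[
h_j-h_{j+1}\ge\frac{h_j^2}{4M}\ge\frac{h_jh_{j+1}}{4M}\,,\qquad\mbox{whence}\qquad\frac{4M}{h_{j+1}}\ge\frac{4M}{h_j}+1 .
\]
Thus $4M/h_j$ starts at $4$ or more, never decreases, and gains at least $1$ at each hit. This proves (\ref{count}). Now take expectations and use Lemma~\ref{coins} with $a=3$.
\end{proof}

Proposition~\ref{step} with $\lambda=1$ shows that some vertex has error at most $C_f$. If the method starts at a best vertex, as in the appendix of \cite{frandi}, we therefore have $M=C_f$ and $\tilde C_f=(p/\kappa)C_f$. That appendix calls the starting point $\alpha^{(1)}$; our denominator $k+3$ gives (\ref{claim}) under this numbering too.

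The proof in \cite{kerdreux} shares with ours Proposition~\ref{step} and the probability of a hit. From there, it takes a conditional and then a total expectation at each iteration, to reach the recurrences
\[
\E[h_{k+1}]\le(1-\eta\lambda)\,\E[h_k]+\eta\lambda^2C_f,\qquad\lambda\in[0,1].
\]
It then introduces the sequence $\lambda_k=2/(\eta k+2)$, and checks the candidate bound (\ref{kpa}) by induction. Here the recurrences, the sequence and the candidate bound are replaced by a count and Lemma~\ref{coins}. The optimization argument never involves $\eta$, and the probabilistic argument never involves $f$.

\subsection{Choosing the Sampling Size}
Since (\ref{count}) holds in every run, it gives more information about the effect of the sampling ratio than a bound on the mean does.

\begin{proposition}\label{tail}
For every starting point and every $k\ge1$,
\[
\E[h_k]\le\frac{4C_f}{\eta k+2}+(1-\eta)^kh_0,\qquad
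\mathbb{P}\Bigl(h_k>\frac{8C_f}{\eta k+6}\Bigr)\le e^{-\eta k/8}.
\]
\end{proposition}
\begin{proof}
By Proposition~\ref{step} with $\lambda=1$, the error is at most $C_f$ after the first hit. Applying (\ref{count}) to the rest of the run, with $M=C_f$, we get $h_k\le4C_f/(N_k+3)$ whenever $N_k\ge1$. The event $N_k=0$ has probability $(1-\eta)^k$, and on it $h_k\le h_0$. Lemma~\ref{coins} with $a=2$ now gives the first bound. The second follows from the Chernoff inequality $\mathbb{P}(N\le\E[N]/2)\le e^{-\E[N]/8}$, valid for every binomial variable $N$ \cite[Theorem 4.5]{mu}.
\end{proof}

The first bound implies (\ref{kpa}), because $(1-\eta)^k\le1/(1+\eta k)\le2/(\eta k+2)$. For $\eta=1$ it is the classical bound $4C_f/(k+2)$. The second shows that rule (\ref{rule}) reaches error at most $\varepsilon$, with probability at least $1-\rho$, once
\[
\kappa k\ge8p\,\max\{C_f/\varepsilon,\ \ln(1/\rho)\}.
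\]
This guarantee depends on the sampling size only through $\kappa k$, the total number of gradient coordinates evaluated.

\section{Worst-Case Examples}\label{sec:examples}
We now show that the stronger readings of (\ref{claim}) suggested by the text of \cite{frandi} are false. The proofs are in the Appendix.

\subsection{The Size of the Constant}
It is remarked in \cite[Section 2.1]{kerdreux} that the factor $1/\eta$ is probably necessary, as there may be only one descent direction to find. The next example makes this precise.

\begin{proposition}\label{lower}
Let $\eta=\kappa/p\le1/2$. Apply rule (\ref{rule}) to problem (\ref{lasso}) with $X=I_p$, $\delta=1$, $y=\be_1+t\be_2$ and $\alpha^{(0)}=\be_1$. Then $C_f=2$ and $\E[h_k]\ge(1-\eta)^kh_0$. Any constant $K$ such that $\E[h_k]\le4K/(k+2)$ for all $k\ge1$ satisfies $K\ge h_0/(16\eta)$. Moreover:
\begin{itemize}
\item[(a)] if $t=1$, then $\be_1$ is a best vertex and $h_0=1/4$, so that $K\ge\tilde C_f/128$;
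\item[(b)] if $t\ge3$, then $h_0=t-1\ge C_f$, so that $K\ge\tilde C_f/16$.
\end{itemize}
\end{proposition}

Thus $\tilde C_f$ must contain the factor $p/\kappa$ and, for an arbitrary start, the initial error. For a concrete case, take $t=1$, $k=100$ and the ratio $\eta=1\%$ used in the experiments of \cite{frandi}. Then
\[
\E[h_{100}]\ge\tfrac14(0.99)^{100}>0.09>\frac{4C_f}{102}\,,
\]
which refutes (\ref{claim}) with $C_f$ in place of $\tilde C_f$.

The example also shows that the expectation, written $\E_{\cS^{(k)}}$ in \cite{frandi}, has to be taken over all the samples. For every $k$, there is a positive probability that all samples before the latest one omit the index $2$. The average error over the latest sample alone is then at least $(1-\eta)h_0$.

\subsection{General Feasible Sets}
The main text of \cite{frandi} describes the randomization as a search among sampled extreme points, which is rule (\ref{general}). Its appendix instead minimizes over all of $\Sigma$ the linear model given by the \emph{restricted gradient} $\frac p\kappa\sum_{i\in\cS^{(k)}}\nabla f(\alpha^{(k)})_i\,\be_i$. On the $\ell_1$-ball, both descriptions lead to (\ref{rule}). On other sets, the second one need not converge at all.

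\begin{proposition}\label{restricted}
Let $\Sigma=\conv\{(5,0),(4,3),(3,4),(0,5)\}$, $f(\alpha)=\frac12\|\alpha-(6,6)\|_2^2$ and $\kappa=1$. If the restricted gradient method starts at the best vertex $(4,3)$, its error stays above a fixed positive number in every run.
\end{proposition}

\section{Conclusions and Perspectives}\label{sec:end}
We have proved the $\cO(1/k)$ guarantee for the stochastic FW method by showing that each run obeys the deterministic FW bound, with the number of iterations replaced by the number of hits. The bounds in expectation and in probability then follow from properties of the binomial distribution.

The count gives no credit to an iteration which misses the best vertex. By Proposition~\ref{lower}, this loses only an absolute factor in the worst-case value of $\tilde C_f$. When many features are almost equally useful, however, such iterations do make progress. Counting approximate hits may therefore help to explain the speed-ups observed in \cite{frandi}.

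\section*{Appendix: proofs of Propositions \ref{lower} and \ref{restricted}}

\begin{proof}[Proof of Proposition~\ref{lower}]
Since $X=I_p$, the curvature is half the squared Euclidean diameter of the unit $\ell_1$-ball, so $C_f=2$. Until the index $2$ is sampled, the second coordinate of the iterate remains zero, and hence $f(\alpha^{(k)})\ge t^2/2=f(\be_1)$. The first $k$ samples all omit this index with probability $(1-\eta)^k$, so $\E[h_k]\ge(1-\eta)^kh_0$.

Take $k=\lfloor1/(2\eta)\rfloor\ge1$. Then $(1-\eta)^k\ge1-\eta k\ge1/2$ and $k+2\ge1/(2\eta)$. Therefore $4K\ge(k+2)\,\E[h_k]\ge h_0/(4\eta)$.

(a) For $t=1$, the objective equals $1/2$ at $\be_1$ and $\be_2$, and is at least $3/2$ at the other vertices. The point $(\be_1+\be_2)/2$ is feasible, and is the projection of $y$ onto the half-space $\alpha_1+\alpha_2\le1$, which contains the ball. It is thus optimal, with value $1/4$. Hence $h_0=1/4$ and $\tilde C_f=2/\eta=8h_0/\eta$.

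(b) For $t\ge3$, we have $\nabla f(\be_2)=-\be_1-(t-1)\be_2$. The point $\be_2$ minimizes the corresponding linear function over the ball, so it is optimal. Hence $h_0=\frac12\bigl(t^2-1-(t-1)^2\bigr)=t-1\ge2$ and $\tilde C_f=h_0/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{restricted}]
Both partial derivatives of $f$ are negative on $\Sigma$. The subproblem therefore maximizes the sampled coordinate, and returns $(5,0)$ or $(0,5)$. So all iterates lie in the triangle $T$ with vertices $(4,3)$, $(5,0)$ and $(0,5)$. Since $\alpha_1+\alpha_2\le7$ on $\Sigma$, the unique optimal solution is $\alpha^*=(7/2,7/2)$. The only point of $T$ with coordinate sum $7$ is $(4,3)$, so $\alpha^*\notin T$. By compactness, $\min_Th>0$.
\end{proof}

\end{document}
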